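\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{experiment}{Experiment}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Under LWE, Some Halfspaces Have a Nearly Free\\ Defense Against Model Extraction}
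\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction server can try to protect its model by answering some queries incorrectly. Chandrasekaran et al.\ showed that this fails when the errors are independent and have probability bounded below $1/2$. They suggested that there is no free lunch: protection has to be paid for in accuracy. We study servers that draw their randomness only once. We require that \emph{every} fixed input, natural or not, is answered correctly with probability at least $1-\rho$ over that draw.

Assuming subexponential hardness of Learning with Errors (LWE), we construct halfspaces over $\R^d$, data distributions, and an efficient stateless defense with $\rho\le(\log d)^{-1/5}$. Against this defense, every polynomial-time adversary with unlabeled samples and arbitrary synthesized queries has expected error at least $1/2-o(1)$. Without it, linear programming extracts the model. For finite automata with $N$ states we obtain the same conclusion with $\rho\le N^{-1+\zeta}$, for any constant $\zeta>0$, from polynomial hardness of LWE. In both results the models and distributions are specially constructed.

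We also give an unconditional, but not necessarily efficient, defense for every finite class, prior and query budget. With $\rho=1/r$, it reduces any adversary without side information to $r-1$ non-adaptive batches of queries. This number of batches is optimal.
\end{abstract}

\section{Introduction}

A Machine Learning-as-a-Service (MLaaS) server sells the predictions of a private model $f^*$. In a \emph{model extraction} attack, a user turns these predictions into a copy of the model \cite{LM,Tramer}. Chandrasekaran, Chaudhuri, Giacomelli, Jha and Yan \cite{CCGJY} cast such attacks as active learning with query synthesis, and asked whether a server can stop them by randomizing its answers.

They measure a defense by its \emph{pointwise error}
\[
\rho=\sup_x\ \Pr[\text{the answer to $x$ differs from } f^*(x)].
\]
This is a natural promise for a provider to make. It covers every customer, including those whose inputs are outliers. It also seems to leave no room for security. Proposition~1 of \cite{CCGJY} defeats any defense with $\rho<1/2$ by repeating each query and taking a majority. The same paper breaks a published defense for halfspaces, and suggests that preventing extraction may require giving up accuracy.

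The majority attack needs fresh coins for each query. A server can instead draw one \emph{key}, and then answer by a fixed function of the key and the query. Caching independent errors does not protect a halfspace. Distinct samples labeled by such a server have Massart noise, so they can be fitted to error $\rho+\varepsilon$ in polynomial time \cite{DGT}. Rejecting all unusual queries is not allowed either, since it has pointwise error $1$. We show that suitably \emph{correlated} errors can give strong protection while $\rho$ tends to zero (Table~\ref{tab}).

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Errors of the server} & \textbf{Accuracy promise} & \textbf{Halfspaces, arbitrary distribution}\\
\midrule
None & exact & extracted by linear programming\\
Fresh and independent & every input & extracted after majority votes \cite{CCGJY}\\
Cached and independent & every input & server's labels fitted to error $\rho+\varepsilon$ \cite{DGT}\\
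Adversarial & one distribution only & can be hard to predict \cite{Daniely,Tiegel,Feldman,GMS}\\
Keyed (this paper) & every input & can be hard to predict (Theorem~\ref{thm:hs})\\
\bottomrule
\end{tabular}
\caption{\footnotesize Defenses for halfspaces. The third row assumes that samples do not repeat. The last two rows rest on hardness assumptions.}
\label{tab}
\end{table}

\noindent\textbf{A nearly free defense for some linear classifiers.} Our main result is Theorem~\ref{thm:hs}. Assuming subexponential hardness of LWE, we construct halfspaces and data distributions for which an efficient defense with $\rho=o(1)$ leaves every polynomial-time adversary close to random guessing. The adversary has unlabeled samples and can query anywhere in $\R^d$, at any precision it has time to write down. Hence no efficient attack extracts all halfspaces, on all distributions, from all servers with small pointwise error.

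\medskip
\noindent\textbf{Inverse-polynomial error for some automata.} Angluin's algorithm learns every finite automaton from samples and queries \cite{Angluin}. Assuming polynomial hardness of LWE, we construct $N$-state automata and distributions for which pointwise error $N^{-1+\zeta}$ stops it and every other efficient attack (Theorem~\ref{thm:dfa}). This defense makes no errors on the data distribution.

\medskip
\noindent\textbf{Defended extraction is limited to $1/\rho$ batches.} Active learning owes its speed to adaptivity. For every finite class, prior and query budget, we give a defense with $\rho=1/r$ that leaves an adversary without side information no better off than a learner with $r-1$ batches (Theorem~\ref{thm:univ}). It needs no assumption, but it may be inefficient. For halfspaces in fixed dimension and fixed $\rho$, it raises the cost of geometric error $\varepsilon\to0$ from $O(\log\frac1\varepsilon)$ queries to at least $(1/\varepsilon)^{\rho/2}$.

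\medskip
\noindent\emph{Paper structure.} Sections~\ref{sec:pre} and~\ref{sec:model} fix the tools and the attack model. Sections~\ref{sec:hs}--\ref{sec:univ} present the three defenses. Limitations are discussed in Section~\ref{sec:disc}, and earlier work in Section~\ref{sec:rel}. The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

A halfspace is a function $x\mapsto\sign\ip wx$ on $\R^d$, where $\sign(0)=1$. We write $[L]=\{1,\dots,L\}$ and $\log=\log_2$. The security parameter $n$ is always taken to be sufficiently large.

Let $\kappa=\lceil2\log n\rceil$. An \emph{LWE sample} \cite{Regev} for a secret $s\in\Z_{2^\kappa}^n$ is a pair $(a,\ip as+e \bmod 2^\kappa)$. Here $a$ is uniform, and $e$ is a discrete Gaussian whose width is a large constant times $\sqrt n$.

\begin{assumption}[\underline{Subexponential hardness}]\label{ass}
(a) For a uniform secret, no algorithm running in time $2^{n^{0.9}}$ distinguishes LWE samples from uniform pairs with advantage $2^{-n^{0.9}}$.
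(b) There is a signature scheme with deterministic verification, running in time polynomial in $n$ and the message length, such that no chosen-message attack running in time $2^{n^{0.9}}$ signs a new message with probability $2^{-n^{0.9}}$.
\end{assumption}

Part (a) is a special case of the standard assumption used in \cite{DKMR}. Part (b) follows from (a) by the construction of signatures from one-way functions \cite{Rompel}, with polynomially longer keys. By \emph{polynomial hardness} we mean the same two statements for polynomial time and negligible probabilities.

To encrypt $b\in\{\pm1\}$ under $s$, draw an LWE sample and add $2^{\kappa-1}$ to its second component if $b=-1$. We write a ciphertext in binary, as $c\in\{0,1\}^m$ with $m=(n+1)\kappa$. Decryption subtracts $\ip as$ and rounds, and it fails with probability at most $2^{-n}$. Thus $\Dec_s(c)\in\{\pm1\}$ is a function of $\ip tc\bmod 2^\kappa$, for a vector $t\in\Z_{2^\kappa}^m$ determined by $s$.

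\section{Model Extraction Against a Keyed Defense}\label{sec:model}

\begin{definition}[\underline{Keyed defense}]
A keyed defense for a model $f^*$ is a distribution over functions $g$ on the same domain. The server draws $g$ once and answers every query $x$ by $g(x)$. The randomness of this draw is the \emph{key}. The pointwise error is $\rho=\sup_x\Pr_{\text{key}}[g(x)\ne f^*(x)]$.
\end{definition}

The server keeps no record of queries and does not distinguish between users. Its expected error is at most $\rho$ under every input distribution that does not depend on the key.

\begin{experiment}[\underline{Extraction with unlabeled data}]\label{exp}\
\begin{enumerate}
\item A generator outputs a model $f^*$, a sampler for a distribution $\D$, private data for the server, and public parameters. The server then draws its key.
\item The adversary $\A$ receives the public parameters. It may request unlabeled samples from $\D$ and query $g$ adaptively at any points. It outputs a circuit $\hat f$, which need not belong to the model class.
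\item The error of the attack is $\Err_\D(\hat f)=\Pr_{x\sim\D}[\hat f(x)\ne f^*(x)]$.
\end{enumerate}
\end{experiment}

Each of our defenses imitates a \emph{decoy} $h$, a function that reveals little about the model. The following observation is used throughout.

\begin{observation}\label{obs}
Run a $q$-query adversary with oracle $h$. Suppose that each query $x$ of this run satisfies $\Pr[g(x)\ne h(x)]\le\beta$. Then the run with oracle $g$, on the same coins and samples, is identical except with probability $q\beta$. Indeed, the runs agree until the first query on which the oracles differ.
\end{observation}

\begin{remark}[\underline{What no defense can do}]
Taking $h=f^*$ shows that a $q$-query attack on the undefended model loses at most $q\rho$ in success probability. So $\rho$ cannot be negligible for an efficiently extractable class. Also, an adversary with unbounded time can label samples and minimize empirical error, reaching error about $2\rho$ \cite[Section~4]{GMS}. Computational hardness is therefore needed in Experiment~\ref{exp}.
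\end{remark}

\section{Linear Classifiers}\label{sec:hs}

\begin{theorem}\label{thm:hs}
Under Assumption~\ref{ass}, there are dimensions $d=d(n)\to\infty$, a generator and a keyed defense with the following properties.
\begin{enumerate}
\item The model $f^*$ is a halfspace on $\R^d$ with rational weights, and $\D$ is supported on $\{0,1\}^d$. The generator, the sampler and the server run in time polynomial in $d$ and the length of the query.
\item For every output of the generator and every $x\in\R^d$,
\[
\Pr_{\text{key}}[g(x)\neq f^*(x)]\le(\log d)^{-1/5}.
\]
\item Every adversary running in time $\mathrm{poly}(d)$ in Experiment~\ref{exp} has, for all large $n$,
\[
\E[\Err_\D(\hat f)]\ge\tfrac12-2^{-(\log d)^{1/5}}.
\]
\end{enumerate}
\end{theorem}

The construction has to overcome three obstacles.

\emph{1. Labeled samples must be useless.} The label will be the majority of $L$ encrypted bits that are almost tied. A linear function of suitable features decrypts each bit with rare mistakes, and these mistakes are what make the halfspace learnable. The server corrects them on a subset $P$ of the bits.

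\emph{2. Synthesized queries must be useless.} Samples will carry signatures. However, a linear condition that holds on all samples also holds on their span. We therefore use secret linear tests that even honest samples fail occasionally. A vector that passes many tests is close to a short combination of signed samples. The server conceals the tests indexed by $P$ by ignoring them.

\emph{3. Every point must usually be answered correctly.} Some points, such as those very near the boundary, depend on all the tests at once. The server must answer these truthfully. We arrange that the adversary cannot find them.

\subsection{Records and features}

Let $r=\lceil n^{1/5}\rceil$ and $L=2n^{6r}+1$. The generator draws LWE secrets $s_1,\dots,s_L$ and a signing key, and publishes the verification key.

A \emph{record} $z\in\{0,1\}^W$ lists $L$ ciphertexts, a signature on the tuple of ciphertexts, and the values of all gates of a fan-in-two verification circuit. We pad so that $W=L^{O(1)}$ is a power of two. The record is \emph{valid} if every gate is correct and the circuit accepts. Validity is thus a conjunction of public constraints on at most three bits each. Let $b_l(z)$ be the decryption of the $l$-th ciphertext under $s_l$.

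To draw a record, choose $y\in\{\pm1\}$ uniformly, and then a uniform vector in $\{\pm1\}^L$ with sum $y$. Encrypt its $l$-th entry under $s_l$, sign the ciphertexts, and fill in the gates.

Fix a prime $p\in(2WK^4,4WK^4)$ and the parameters
\[
K=2WL^2,\quad \eta=\frac1{2LK},\quad \tau=\Big\lceil\sqrt{2m\ln(4\kappa/\eta)}\Big\rceil,\quad k=4\kappa\tau,\quad k^+=k+5\log W+6 .
\]
The logarithms of $L,W,K,p$ and $1/\eta$ are all $n^{1/5+o(1)}$. Hence $k$ and $k^+$ are $n^{3/5+o(1)}$.

A \emph{variable} is a pair $v=(I,\theta)$, where $I$ is one of the $2W-1$ dyadic intervals of $[W]$ and $\theta\in\Fp\setminus\{0\}$. Its value on a record is
\[
v(z)=\sum_{i\in I}z_i\theta^i\in\Fp .
\]
The \emph{bit variable} $(\{i\},1)$ has value $z_i$. A \emph{pattern} $\alpha$ assigns values in $\Fp$ to at most $k^+$ variables, and $|\alpha|$ is the number of variables it assigns.

The coordinates of $\R^d$ are indexed by the patterns. Let $\psi(z)_\alpha=1$ if $z$ agrees with $\alpha$, and $\psi(z)_\alpha=0$ otherwise. The distribution $\D$ is that of $\psi(z)$ for a random record. We have
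\begin{equation}\label{eq:d}
p^k\le d\le(2Wp^2)^{k^+}=2^{n^{4/5+o(1)}} .
\end{equation}

\begin{lemma}[Decryption by polynomials]\label{lem:poly}
Given $s$, one can sample in time $\mathrm{poly}(d)$ a multilinear polynomial $Q$ of degree at most $k$ such that $\Pr[Q(c)\ne\Dec_s(c)]\le\eta$ for every $c\in\{0,1\}^m$. Its coefficients are rational, and their absolute values sum to at most $2^n/L$.
\end{lemma}

\subsection{Linear tests}

A pattern is \emph{forbidden} if its assigned values do one of the following:
\begin{itemize}
\item give a bit variable a value outside $\{0,1\}$;
\item contradict an identity $(\{i\},\theta)=\theta^i\cdot(\{i\},1)$;
\item contradict an identity $(I,\theta)=(I_0,\theta)+(I_1,\theta)$, where $I_0,I_1$ are the halves of $I$;
\item violate a validity constraint on the bit variables.
\end{itemize}
In each case all the variables involved must be assigned. The \emph{public forms} are the linear forms $x_\alpha$ for forbidden $\alpha$, together with
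\begin{equation}\label{eq:marg}
x_\alpha-\sum_{j\in\Fp}x_{\alpha\cup\{v=j\}}\qquad(|\alpha|<k^+,\ v\text{ not assigned by }\alpha).
\end{equation}
They all vanish at $\psi(z)$ when $z$ is valid.

A random \emph{test} $T$ is a set of linear forms, drawn as follows. For each dyadic interval $I$ choose $\theta$ uniformly. Then \emph{mark} each assignment $(I,\theta)=j$, for $j\in\Fp$, independently with probability $1/K$. The test consists of the public forms and of all $x_\alpha$ such that $\alpha$ contains a marked assignment. It has at most $2^n$ forms. Its \emph{violation} at $x$ is $u_T(x)=\max_{a\in T}|\ip ax|$. By a union bound over the intervals,
\begin{equation}\label{eq:complete}
\Pr_T[u_T(\psi(z))>0]\le 2W/K=1/L^2\qquad\text{for every valid }z .
\end{equation}

The next lemma says that every real vector is a short combination of valid records, up to a remainder whose size a random test detects.

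\begin{lemma}[Decoding]\label{lem:dec}
There is a public deterministic procedure, running in polynomial time on rational inputs, that maps $x\in\R^d$ to a number $\delta(x)\ge0$, a set $\Lambda(x)$ of at most $K$ valid records, and coefficients $\lambda_z$ for $z\in\Lambda(x)$, such that:
\begin{enumerate}
\item[(a)] $\Pr_T[u_T(x)\ge\delta(x)]\ge1/4$;
\item[(b)] for every pattern $\alpha$ that assigns only bit variables, and at most $k$ of them,
\[
\Big|x_\alpha-\sum_{z\in\Lambda(x)}\lambda_z\psi(z)_\alpha\Big|\le2^n\delta(x).
\]
\end{enumerate}
\end{lemma}

\subsection{The model and its defense}

For each $l\in[L]$ the generator draws, independently given the secrets:
\begin{itemize}
\item a polynomial $Q_l$ for $s_l$, as in Lemma~\ref{lem:poly};
\item a test $T_l$;
\item a uniform integer $\gamma_{l,a}\in[2^n]$ for each $a\in T_l$.
\end{itemize}
We call these the \emph{data of level $l$}. Write $Q_l(z)$ for the value of $Q_l$ on the $l$-th ciphertext of $z$.

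A monomial in the bits of $z$ is a coordinate of $\psi(z)$. So there is a vector $\varphi$, supported on the patterns of Lemma~\ref{lem:dec}(b), with $\|\varphi\|_1\le2^n$ and $\ip\varphi{\psi(z)}=\sum_lQ_l(z)$. With $M=2^{3n}$, the model is $f^*(x)=\sign\ip wx$, where
\[
\ip wx=\ip\varphi x+\sum_{l=1}^Lt_l(x),\qquad t_l(x)=M^l\sum_{a\in T_l}\gamma_{l,a}\ip ax .
\]
The server's private data are the LWE secrets and the data of all levels.

Call level $l$ \emph{critical} for $x$ if
\[
|t_l(x)|>\frac{|\ip wx|}{4L}\qquad\text{or}\qquad Q_l(z)\ne b_l(z)\ \text{ for some }z\in\Lambda(x).
\]
Let $\Crit(x)$ be the set of critical levels. It does not depend on the key.

\medskip
\noindent\textbf{The key.} Choose $i\in[r]$ uniformly. Put each level in the \emph{protected set} $P$ independently with probability $n^{-3i}$.

\medskip
\noindent\textbf{The decoy.} Drop the protected tests, and replace the protected polynomials by true decryption:
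\begin{equation}\label{eq:decoy}
h(x)=\sign\Bigg(\sum_{l\notin P}t_l(x)+\sum_{z\in\Lambda(x)}\lambda_z\Big(\sum_{l\notin P}Q_l(z)+\sum_{l\in P}b_l(z)\Big)\Bigg).
\end{equation}

\noindent\textbf{The answer.} The server returns
\[
g(x)=\begin{cases}h(x)&\text{if }1\le|P\cap\Crit(x)|<2n,\\ f^*(x)&\text{otherwise.}\end{cases}
\]

The analysis rests on two statements about different sources of randomness. Over the key, $g$ is close to $f^*$ at every point. Over the data of the protected levels, which $h$ does not use, $g$ is extremely close to $h$ at every point.

\begin{proposition}[Accuracy]\label{prop:acc}
For every output of the generator and every $x\in\R^d$, we have $\Pr_P[g(x)\ne f^*(x)]\le 1/r+1/n$.
\end{proposition}

\begin{proposition}[Imitation]\label{prop:imit}
Fix $P$ with $|P|\ge n^{3r}$, the cryptographic keys, the data of the levels outside $P$, and $x\in\R^d$. Over the data of the levels in $P$, we have $\Pr[g(x)\ne h(x)]\le5\cdot2^{-n}$.
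\end{proposition}

The adversary thus effectively talks to the decoy. The decoy decrypts only signed ciphertexts, and the adversary can obtain those only as samples.

\section{Non-linear Classifiers}\label{sec:dfa}

For deterministic finite automata, a simpler construction gives a much smaller error from a weaker assumption.

\begin{theorem}\label{thm:dfa}
Assume polynomial hardness, and fix $\zeta>0$. There are a polynomial-time generator of automata over $\{0,1\}$ with at most $N=\mathrm{poly}(n)$ states, polynomial-time samplers, and a polynomial-time keyed defense such that:
\begin{enumerate}
\item the pointwise error is at most $N^{-1+\zeta}$, and $g=f^*$ on the support of $\D$ for every key;
\item every polynomial-time adversary in Experiment~\ref{exp} has $\E[\Err_\D(\hat f)]\ge1/2-n^{-\omega(1)}$.
\end{enumerate}
\end{theorem}

Let $L=n^C$ for a large constant $C$, and draw secrets $s_1,\dots,s_L$ and a signing key. A \emph{block} for index $l$ has $W=\mathrm{poly}(n)$ bits. It lists one ciphertext $c$, a signature on $(l,c)$, and the gates of the verification circuit. As before, validity is a conjunction of at most $W$ constraints on at most three bits each. An input consists of $L$ \emph{windows}, and window $l$ consists of $nW$ blocks for index $l$. The model and the server label strings of any other length $-1$.

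\medskip
\noindent\textbf{The model.} For every block position, the generator secretly chooses one validity constraint, uniformly and independently. Window $l$ \emph{passes} if each of its blocks satisfies the chosen constraint and all its ciphertexts decrypt under $s_l$ to the same bit $b_l$. Set $f^*(x)=\prod_lb_l$ if all windows pass, and $f^*(x)=-1$ otherwise.

\medskip
\noindent\textbf{The distribution.} For each $l$, encrypt a uniform bit, form a valid block, and repeat it to fill window $l$.

\medskip
\noindent\textbf{The defense.} The key is a uniform $j\in[L]$. Suppose that all windows other than $j$ pass and that window $j$ contains a valid block. Then the server answers $b\prod_{l\ne j}b_l$, where $b$ is the decryption of the first valid block of window $j$. In all other cases it answers $f^*(x)$.

\section{A Defense for Every Class}\label{sec:univ}

We now consider the query synthesis scenario of \cite{CCGJY}, in which the adversary has no data. Its running time is unrestricted, and its coins are independent of the model. A \emph{batch} is a set of queries that are all chosen before any of them is answered.

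\begin{theorem}\label{thm:univ}
Let $\F$ be a finite class with any label set, and let $f^*$ be drawn from any prior on $\F$. Fix integers $r\ge2$ and $B\ge1$. There is a deterministic learner that asks $f^*$ a total of $r-1$ batches of $B$ queries, and forms a hypothesis $h_i$ after $i$ batches, for $0\le i<r$. There is also a keyed defense, with a uniform key $i\in\{0,\dots,r-1\}$, such that:
\begin{enumerate}
\item for every $f^*\in\F$, the pointwise error is at most $1/r$;
\item for every key $i$, the run of any $q$-query adversary against the server coincides with its run against $h_i$, except with probability $qr\ln|\F|/B$.
\end{enumerate}
\end{theorem}

The rule is short. On key $i$, the server answers $h_i(x)$ if all later hypotheses are correct at $x$, and answers $f^*(x)$ otherwise. Batches of size $O(qr\ln|\F|)$ then reproduce the attack with any desired constant probability.

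\begin{corollary}\label{cor}
Let $\F$ be a binary class of VC dimension $v$. Suppose it contains $N\ge3$ models such that no hypothesis has error at most $\varepsilon$ with respect to two of them. Then there is a keyed defense with pointwise error at most $1/r$ against which an adversary without data needs
\[
q\ge\frac{(N/3)^{1/(v(r-1))}-2}{3r\ln N}
\]
queries to reach error $\varepsilon$ with probability $2/3$ for every $f^*\in\F$.
\end{corollary}

For halfspaces with unit normals and geometric error $\|\hat w-w^*\|_2$, take $v=d\ge2$ and a packing of the sphere with $N=\Theta_d(\varepsilon^{1-d})$. For fixed $d$ and $r$ and small $\varepsilon$, the bound exceeds $(1/\varepsilon)^{1/(2r)}$. In contrast, $O(\log\frac1\varepsilon)$ queries suffice without a defense, and fresh noise adds only the logarithmic overhead of majority voting \cite{CCGJY}.

The number of batches in Theorem~\ref{thm:univ} cannot be lowered, even with batches of size $\mathrm{poly}(q,r,\ln|\F|)$.

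\begin{proposition}\label{prop:opt}
For all $r\ge2$ and $N\ge2$ there is a class of $N^{r-1}$ models, with labels in $\{0,\dots,N\}$, that has the following properties under the uniform prior. An attack with $r-1$ queries identifies the model with probability at least $1/r$ against every keyed defense of pointwise error at most $1/r$. Any learner with $r-2$ batches of $B$ undefended queries identifies it with probability at most $((r-2)B+1)/N$.
\end{proposition}

\section{Discussion}\label{sec:disc}

\subsection{The role of the key}

Our security proofs condition on the key, so they remain valid if the adversary learns it. The key is random only to spread the errors over the inputs. It is essential that all users face the \emph{same} key, since independent keys would restore the majority attack.

\subsection{Limitations}

(1) Theorems~\ref{thm:hs} and~\ref{thm:dfa} concern specially constructed models and distributions, and the sampler holds secrets that the adversary lacks. They rule out a general no-free-lunch theorem for these classes. They do not protect a given trained model.

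(2) The weights in Theorem~\ref{thm:hs} span many scales, and the samples have very small normalized margin. What is protected is prediction on $\D$. We do not claim that the approximate direction of $w$ is hidden.

(3) The defense of Theorem~\ref{thm:univ} depends on the prior and on $B$, and we give no efficient implementation. It offers no protection for a class that can be learned in a few small batches.

(4) We do not know whether halfspaces admit $\rho=d^{-\Omega(1)}$, or whether decision trees admit an analogue of Theorem~\ref{thm:dfa}.

\section{Related Work}\label{sec:rel}

\noindent\emph{1. Provable defenses.} Karchmer \cite{Karchmer} showed limits of defenses that monitor queries. The closest work is by Ghazi, Manurangsi and Steinke \cite{GMS}, who require accuracy on average over one distribution. They obtain defenses for halfspaces from hardness of agnostic learning, using an allowlist and a distribution that depend on the adversary. They also give a single server that protects hashed parities in the random oracle model. That result holds for the uniform distribution, which is more natural than ours. Theorem~\ref{thm:hs} gives a single server for halfspaces, without random oracles, and promises accuracy at every input.

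\smallskip
\noindent\emph{2. Learning with noise.} Weak agnostic learning of halfspaces is conditionally hard \cite{Daniely,Tiegel}, and queries do not help in distribution-free agnostic learning \cite{Feldman}. That noise model allows some inputs to be wrong with certainty. Under Massart noise, error $\rho+\varepsilon$ is achievable \cite{DGT}, and only error well below $\rho$ is shown to be hard in \cite{DKMR}. Theorem~\ref{thm:hs} shows that the positive result needs the independence of the errors as well as the bound on their probabilities. Automata can be learned under independent persistent errors for the uniform distribution \cite{RR}. Experiments indicate that structured noise harms Angluin's algorithm \cite{Khm}.

\smallskip
\noindent\emph{3. Techniques.} Using decryption as a hard concept is due to Kearns and Valiant \cite{KV}, and using signatures to disable queries is due to Angluin and Kharitonov \cite{AK}. Daniely \cite{Daniely} obtains hard halfspaces by interpolating on the typical range of a sum. Lemma~\ref{lem:poly} is a version of this idea in the style of probabilistic polynomials \cite{AW}. Our features are those of the Sherali--Adams hierarchy \cite{SA}. Secret linear queries that test sparsity appear in the linear PCPs of Barta, Ishai, Ostrovsky and Wu \cite{BIOW}, and merging short lists along a tree is familiar from sparse recovery \cite{GNPRS}. The entropy step in Theorem~\ref{thm:univ} is a standard conditioning argument, as in \cite{RT}.

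\section{Conclusions}

Assuming subexponential hardness of LWE, there are halfspaces and distributions for which a server can be correct on each input with probability $1-o(1)$ and still prevent efficient extraction. The same holds for some automata, with inverse-polynomial error and under polynomial hardness. Without assumptions, pointwise error $1/r$ can limit an adversary with bounded queries and no data to $r-1$ batches. Under these hardness assumptions, any no-free-lunch theorem for model extraction must therefore restrict the models, the distributions, or the correlations among the server's errors.

\begin{thebibliography}{99}\small
\bibitem{AW} J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. \emph{FOCS}, 2015.
\bibitem{Angluin} D. Angluin. Learning regular sets from queries and counterexamples. \emph{Inf. Comput.}, 75(2), 1987.
\bibitem{AK} D. Angluin and M. Kharitonov. When won't membership queries help? \emph{JCSS}, 50(2), 1995.
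\bibitem{BIOW} O. Barta, Y. Ishai, R. Ostrovsky and D. Wu. On succinct arguments and witness encryption from groups. \emph{CRYPTO}, 2020.
\bibitem{CCGJY} V. Chandrasekaran, K. Chaudhuri, I. Giacomelli, S. Jha and S. Yan. Exploring connections between active learning and model extraction. \emph{USENIX Security}, 2020. arXiv:1811.02054.
\bibitem{Daniely} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.
\bibitem{DGT} I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. \emph{NeurIPS}, 2019.
\bibitem{DKMR} I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022. arXiv:2207.14266.
\bibitem{Feldman} V. Feldman. On the power of membership queries in agnostic learning. \emph{JMLR}, 10, 2009.
\bibitem{GMS} B. Ghazi, P. Manurangsi and T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912.
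\bibitem{GNPRS} A. Gilbert, H. Ngo, E. Porat, A. Rudra and M. Strauss. $\ell_2/\ell_2$-foreach sparse recovery with low risk. \emph{ICALP}, 2013.
\bibitem{Karchmer} A. Karchmer. Theoretical limits of provable security against model extraction by efficient observational defenses. \emph{SaTML}, 2023.
\bibitem{KV} M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{JACM}, 41(1), 1994.
\bibitem{Khm} I. Khmelnitsky, S. Haddad, L. Ye et al. Analyzing robustness of Angluin's L* algorithm in presence of noise. arXiv:2209.10315.
\bibitem{LM} D. Lowd and C. Meek. Adversarial learning. \emph{KDD}, 2005.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{Regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{JACM}, 56(6), 2009.
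\bibitem{Rompel} J. Rompel. One-way functions are necessary and sufficient for secure signatures. \emph{STOC}, 1990.
\bibitem{RR} D. Ron and R. Rubinfeld. Learning fallible deterministic finite automata. \emph{Machine Learning}, 18, 1995.
\bibitem{SA} H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.}, 3(3), 1990.
\bibitem{Tiegel} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem{Tramer} F. Tram\`er, F. Zhang, A. Juels, M. Reiter and T. Ristenpart. Stealing machine learning models via prediction APIs. \emph{USENIX Security}, 2016.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:poly}}

Recall that $\Dec_s(c)$ is a function of $\ip tc\bmod2^\kappa$. Choose $t'\in\Z_{2^\kappa}^m$ uniformly, and set $t''_i=t_i-t'_i-1\bmod 2^\kappa$. For $0\le e<\kappa$, let $\sigma'_e\in\{\pm1\}^m$ have $i$-th entry $+1$ exactly when the $e$-th binary digit of $t'_i$ is $1$. Define $\sigma''_e$ from $t''$ in the same way. Each of these $2\kappa$ vectors is uniformly distributed, and
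\[
\sum_e2^e(\sigma'_{e,i}+\sigma''_{e,i})=2t'_i+2t''_i-2(2^\kappa-1)\equiv2t_i\pmod{2^{\kappa+1}} .
\]
Hence the $2\kappa$ integers $\ip{\sigma'_e}c$ and $\ip{\sigma''_e}c$ determine $\Dec_s(c)$, through an explicit function $G:\Z^{2\kappa}\to\{\pm1\}$.

Fix $c$. By Hoeffding's inequality, each of these integers lies outside $[-\tau,\tau]$ with probability at most $2\exp(-\tau^2/2m)\le\eta/(2\kappa)$. Interpolate $G$ on the grid $\{-\tau,\dots,\tau\}^{2\kappa}$ by Lagrange's formula, substitute the linear forms, and reduce using $c_i^2=c_i$. The resulting $Q$ has degree at most $2\kappa\cdot2\tau=k$. It is correct whenever all $2\kappa$ integers lie in $[-\tau,\tau]$, which has probability at least $1-\eta$.

Each Lagrange basis polynomial is a product of $k$ affine forms in $c$. Each form has coefficients of total absolute value at most $m+\tau$. So the total for $Q$ is at most $(2\tau+1)^{2\kappa}(m+\tau)^k=2^{n^{3/5+o(1)}}\le2^n/L$. The running time is $(m+\tau)^{O(k)}$, which is $\mathrm{poly}(d)$ by \eqref{eq:d}. \qed

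\subsection{Proof of Lemma~\ref{lem:dec}}

\noindent\emph{Step 1: the number $\delta$.} For a variable $v$ and $j\in\Fp$, let $\mu(v,j)$ be the largest $|x_\alpha|$ over patterns that contain the assignment $v=j$. Let $\delta_v$ be the $(K+1)$-st largest of the $p$ numbers $\mu(v,j)$. Let $\delta_I$ be a median of $\delta_{(I,\theta)}$ over $\theta$. Define $\delta=\delta(x)$ as the maximum of all the $\delta_I$ and of the absolute values of all public forms at $x$.

If a public form attains this maximum, then $u_T(x)\ge\delta$ always. Otherwise $\delta=\delta_I$ for some $I$. With probability at least $1/2$, the test chooses for $I$ a variable $v$ with $\delta_v\ge\delta$. Then more than $K$ values $j$ have $\mu(v,j)\ge\delta$, and one of them is marked with probability at least $1-1/e$. This proves (a).

\medskip
\noindent\emph{Step 2: short lists.} Say that a pattern \emph{excludes} a set $S\subseteq\{0,1\}^I$ if every string in $S$ disagrees with the pattern on some variable $(I',\theta')$ with $I'\subseteq I$. For each dyadic interval $I$, of length $2^\ell$, we construct a list $S_I\subseteq\{0,1\}^I$ of size at most $K$ and a variable $v_I=(I,\theta)$ that is injective on $S_I$. They will satisfy
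\begin{equation}\label{eq:ind}
|x_\alpha|\le(2p)^{5(\ell+1)}\delta\qquad\text{whenever $\alpha$ excludes $S_I$ and }|\alpha|\le k^+-5(\ell+1).
\end{equation}

To \emph{split} a pattern on $v$ means to replace it by its $p$ extensions to $v$, or to leave it alone if it already assigns $v$. By \eqref{eq:marg}, if all the extensions have coordinates bounded by some $\delta'\ge\delta$, then the original coordinate is bounded by $\delta+p\delta'\le2p\delta'$. So it suffices to split $\alpha$ adaptively, at most five times along any branch, into patterns whose coordinates are bounded by $(2p)^{5\ell}\delta$. These patterns have size at most $k^+-5\ell$, so \eqref{eq:ind} for the halves of $I$ applies to them.

For $I=\{i\}$, take $S_I=\{0,1\}$ and let $v_I$ be the bit variable. If $\alpha$ excludes $S_I$, splitting on $v_I$ produces only forbidden patterns. Their coordinates are bounded by $\delta$.

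Now let $I$ have halves $I_0,I_1$, and put $S'=S_{I_0}\times S_{I_1}$. Two distinct strings give $(I,\theta)$ the same value for at most $W$ choices of $\theta$, since their difference defines a nonzero polynomial of degree at most $W$. So $(I,\theta)$ fails to be injective on $S'$ for at most $WK^4/2<(p-1)/2$ choices. At least half of all choices satisfy $\delta_{(I,\theta)}\le\delta$. Let $v_I$ be the first variable $(I,\theta)$ that is injective on $S'$ and has $\delta_{v_I}\le\delta$, and set
\[
S_I=\{z\in S':\mu(v_I,v_I(z))>\delta\}.
\]
Then $|S_I|\le K$. Given $\alpha$ as in \eqref{eq:ind}, split as follows.
\begin{enumerate}
\item Split on $v_I$. If the assigned value $j$ has $\mu(v_I,j)\le\delta$, the coordinate is bounded by $\delta$ and we stop. Otherwise the pattern excludes $S'$, because a string of $S'$ that agreed with it would lie in $S_I$.
\item Split on $v_{I_0}$ and $v_{I_1}$. If the pattern now excludes $S_{I_0}$ or $S_{I_1}$, stop and use induction. Otherwise, by injectivity, exactly one $z\in S'$ agrees with the pattern on the variables inside both halves. Since the pattern excludes $S'$, it disagrees with $z$ on some variable $(I,\theta')$.
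\item Split on $(I_0,\theta')$ and $(I_1,\theta')$. If both values agree with $z$, the pattern is forbidden. If the value of $(I_c,\theta')$ disagrees with $z$, the pattern excludes $S_{I_c}$ and induction applies.
\end{enumerate}
This proves \eqref{eq:ind}.

\medskip
\noindent\emph{Step 3: coefficients.} Put $S=S_{[W]}$, $v=v_{[W]}$ and $\Delta=(2p)^{5\log W+5}\delta$. By \eqref{eq:ind}, every pattern of size at most $k+1$ that excludes $S$ has coordinate bounded by $\Delta$. For $z\in S$ define $\lambda_z=x_{\{v=v(z)\}}$. Let $\Lambda(x)$ consist of the valid records in $S$.

Let $\alpha$ assign at most $k$ bit variables, in agreement with some $z\in S$. Start from the pattern $\{v=v(z)\}$ and split on these variables one at a time. At each step, $p-1$ of the extensions exclude $S$. Therefore
\begin{equation}\label{eq:coef}
|x_{\alpha\cup\{v=v(z)\}}-\lambda_z|\le k\big(\delta+(p-1)\Delta\big)\le kp\Delta .
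\end{equation}
If $z$ is invalid, apply \eqref{eq:coef} to the bits of a violated constraint. The extended pattern is forbidden, so $|\lambda_z|\le\delta+kp\Delta\le2kp\Delta$.

Finally, take any $\alpha$ as in (b) and split it on $v$. The $p$ resulting terms are of three kinds.
\begin{itemize}
\item A term that agrees with a valid $z\in S$ is within $kp\Delta$ of $\lambda_z$.
\item A term that agrees with an invalid $z\in S$ is bounded by $3kp\Delta$.
\item Any other term excludes $S$ and is bounded by $\Delta$.
\end{itemize}
The left side of (b) is thus at most $\delta+3kp^2\Delta\le2^{n^{2/5+o(1)}}\delta\le2^n\delta$. The procedure only evaluates the public forms, compares numbers, and searches sets of size $\mathrm{poly}(d)$. \qed

\subsection{Proof of Proposition~\ref{prop:acc}}

The server can err only if $1\le X<2n$, where $X=|P\cap\Crit(x)|$. Given $i$, the variable $X$ is binomial with mean $\mu_i=|\Crit(x)|\,n^{-3i}$. At most one $i$ has $1/n<\mu_i<n^2$, and it is chosen with probability $1/r$. If $\mu_i\le1/n$, then $\Pr[X\ge1]\le1/n$. If $\mu_i\ge n^2$, Chebyshev's inequality gives $\Pr[X<2n]\le4/\mu_i\le1/n$. \qed

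\subsection{Proof of Proposition~\ref{prop:imit}}

Write $u_l=u_{T_l}(x)$ and $U=\max_{l\in P}M^lu_l$. The numbers $u_l$, for $l\in P$, are independent and identically distributed. Call $l\in P$ a \emph{leader} if $u_l>u_{l'}$ for all $l'\in P$ with $l'>l$. Consider four events.

\begin{enumerate}
\item[(E1)] \emph{Every $l\in P$ has $u_l<\delta(x)$.} By Lemma~\ref{lem:dec}(a), this has probability at most $(3/4)^{|P|}\le2^{-n}$.

\item[(E2)] \emph{$|\ip wx|<U$.} This is impossible if $U=0$. Otherwise, fix the tests and polynomials. Some $\gamma_{l,a}$ with $l\in P$ occurs in $\ip wx$ with coefficient $\pm U$. Given all the other multipliers, at most two of its $2^n$ values put $\ip wx$ in $(-U,U)$. The probability is at most $2\cdot2^{-n}$.

\item[(E3)] \emph{There are at least $n$ leaders.} Break ties among the $u_l$ by independent uniform numbers, which can only add leaders. The ranks then form a uniform permutation. So the $j$-th largest index of $P$ is a leader with probability $1/j$, independently for different $j$. The probability is at most $(1+\ln L)^n/n!\le2^{-n}$.

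\item[(E4)] \emph{At least $n$ levels $l\in P$ have $Q_l(z)\ne b_l(z)$ for some $z\in\Lambda(x)$.} The levels are independent, and each has this property with probability at most $K\eta$. The probability is at most $(LK\eta)^n=2^{-n}$.
\end{enumerate}

Suppose that none of these events occurs. We show that $g(x)=h(x)$. The failure of (E1) and (E2) gives
\begin{equation}\label{eq:big}
|\ip wx|\ge U\ge M\delta(x).
\end{equation}

Let $l\in P$ satisfy $|t_l(x)|>|\ip wx|/(4L)$. We have $|t_l(x)|\le2^{2n}M^lu_l$ and $4L\cdot2^{2n}\le M$. So for every $l'\in P$ with $l'>l$,
\[
M^{l+1}u_l\ge4L|t_l(x)|>|\ip wx|\ge U\ge M^{l+1}u_{l'} .
\]
Thus $l$ is a leader. Since (E3) and (E4) fail, it follows that $|P\cap\Crit(x)|<2n$.

If $P\cap\Crit(x)$ is nonempty, then $g(x)=h(x)$ by definition. If it is empty, then $g(x)=f^*(x)$, and $Q_l(z)=b_l(z)$ for all $l\in P$ and $z\in\Lambda(x)$. In that case the argument of the sign in \eqref{eq:decoy} differs from $\ip wx$ by at most
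\[
\sum_{l\in P}|t_l(x)|+\Big|\Big\langle\varphi,\;x-\sum_{z\in\Lambda(x)}\lambda_z\psi(z)\Big\rangle\Big|
\le\frac{|\ip wx|}4+2^{2n}\delta(x)\le\frac{|\ip wx|}2 .
\]
Here we used Lemma~\ref{lem:dec}(b) and \eqref{eq:big}. The two numbers therefore have the same sign, or are both zero. So $h(x)=f^*(x)=g(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:hs}}

Every object in the construction has size $\mathrm{poly}(d)$, and the weights have $\mathrm{poly}(d)$ bits. Together with Lemmas~\ref{lem:poly} and~\ref{lem:dec}, this gives part 1. By \eqref{eq:d} we have $(\log d)^{1/5}\le r/2$, so Proposition~\ref{prop:acc} gives part 2.

For part 3, fix an adversary that runs in time $\mathrm{poly}(d)$. By \eqref{eq:d}, the whole experiment takes time less than $2^{n^{0.9}}$. Given $i$, the mean of $|P|$ is at least $2n^{3r}$. A Chernoff bound gives $|P|\ge n^{3r}$ except with probability $2^{-n}$. Fix such a set $P$.

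Let $z^*$ be a fresh record, drawn with sum $y^*$. By \eqref{eq:complete} and Lemma~\ref{lem:poly}, except with probability $1/L+L\eta+L2^{-n}\le3/L$, it violates no test and every $Q_l(z^*)$ equals the encrypted bit. In that case $\ip w{\psi(z^*)}=y^*$. It therefore suffices to bound the probability that $\hat f(\psi(z^*))=y^*$. We change the experiment in three steps.

\smallskip
\emph{Step 1: answer by $h$ instead of $g$.} Given the cryptographic keys, the samples and the function $h$ are independent of the data of the protected levels. So are all the queries in the run against $h$. By Proposition~\ref{prop:imit} and Observation~\ref{obs}, the success probability changes by at most $\mathrm{poly}(d)\,2^{-n}$.

\smallskip
\emph{Step 2: stop decrypting.} To evaluate $b_l(z)$ in \eqref{eq:decoy}, find an earlier sample with the same tuple of ciphertexts, and use the bit that was encrypted there. Use $+1$ if there is no such sample. This changes an answer only if some sample decrypts incorrectly, or some $z\in\Lambda(x)$ has a new tuple. In the second case $z$ is valid, so it contains a forged signature. A forger that chooses the LWE secrets itself and uses its signing oracle for the samples can run the experiment and output this signature. The success probability changes by at most $\mathrm{poly}(d)\,2^{-n}+2^{-n^{0.9}}$.

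\smallskip
\emph{Step 3: stop encrypting.} The secrets $s_l$ with $l\in P$ are now used only to encrypt. Replace all ciphertexts under these secrets, in the samples and in $z^*$, by uniform strings. By a hybrid argument over $l\in P$, the success probability changes by at most $L2^{-n^{0.9}}$.

\smallskip
In the final experiment, $\hat f$ and $z^*$ depend on $y^*$ only through the bits $b^*_l$, $l\notin P$, chosen for $z^*$. Let $\sigma$ be their sum, and let $\nu=|P|$. These bits can be completed to a vector with sum $y$ in $\binom{\nu}{(\nu+y-\sigma)/2}$ ways. Hence
\[
\Pr[y^*=1\mid (b^*_l)_{l\notin P}]=\frac12+\frac{\sigma}{2(\nu+1)} .
\]
Since $(\sum_lb^*_l)^2=1$, symmetry gives $\E[b^*_lb^*_{l'}]=-1/L$ for $l\ne l'$. So $\E(\sum_{l\in P}b^*_l)^2\le\nu$, and $\E|\sigma|\le1+\sqrt\nu$. The success probability is therefore at most $1/2+\nu^{-1/2}\le1/2+n^{-3r/2}$.

All the error terms together are at most $2^{-r}\le2^{-(\log d)^{1/5}}$ for large $n$. \qed

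\subsection{Proof of Theorem~\ref{thm:dfa}}

\emph{Size.} An automaton for $f^*$ stores its position, a partial inner product modulo $2^\kappa$, at most three bits for the current constraint, the bit of the current window, and the running product. It also has a rejecting sink. This takes $O(LnW^22^\kappa)\le Ln^{c_0}$ states, where $c_0$ does not depend on $C$. Set $N=Ln^{c_0}$, and choose $C$ so that $L\ge N^{1-\zeta}$.

\emph{Accuracy.} If all windows pass, all blocks of window $j$ decrypt to $b_j$, and $g(x)=f^*(x)$. This covers the support of $\D$. If a window other than $j$ fails, then $g(x)=f^*(x)$ by definition. So the server errs only when $j$ is the unique failing window. For each input, this holds for at most one of the $L$ keys.

\emph{Security.} Fix $j$. Define the decoy $h$ like $g$, except that it answers $-1$ in the cases where $g$ falls back on $f^*$. Then $h$ does not depend on the constraints chosen for window $j$, and neither do the samples.

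If $g(x)\ne h(x)$, then window $j$ passes although all its $nW$ blocks are invalid. An invalid block violates its chosen constraint with probability at least $1/W$. So for each query in the run against $h$, this event has probability at most $(1-1/W)^{nW}\le e^{-n}$. By Observation~\ref{obs}, we may replace $g$ by $h$ at negligible cost.

The decoy applies $\Dec_{s_j}$ only to valid blocks. By unforgeability, their ciphertexts occurred in window $j$ of earlier samples, except with negligible probability. So decryption under $s_j$ can be replaced by looking up the encrypted bit. By LWE, all ciphertexts under $s_j$ can then be replaced by uniform strings, including the one in a fresh test input.

Up to negligible decryption error, the true label of the test input is the product of the $L$ bits chosen for it. After the replacements, the $j$-th of these bits is uniform and independent of the other bits, the test input and $\hat f$. So $\hat f$ predicts the product with probability exactly $1/2$. \qed

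\subsection{Proofs for Section~\ref{sec:univ}}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Entropies are measured in nats. To choose a batch, condition the prior on all answers so far. Under this posterior, choose $x_1,\dots,x_B$ in turn, so that $x_t$ maximizes
\[
H\big(f^*(x)\mid f^*(x_1),\dots,f^*(x_{t-1})\big).
\]
The maximum exists because $\F$ is finite. The conditional entropy averages over the values of $f^*(x_1),\dots,f^*(x_{t-1})$, so the choice needs no answers from the current batch.

The successive maxima do not increase, and by the chain rule they sum to at most $\ln|\F|$. Hence every $x$ satisfies
\[
H\big(f^*(x)\mid f^*(x_1),\dots,f^*(x_B)\big)\le\ln|\F|/B .
\]
Let $h_j(x)$ be the most likely value of $f^*(x)$ after $j$ batches. A distribution whose largest probability is $\pi$ has entropy at least $\ln(1/\pi)\ge1-\pi$. So for $j\ge1$, every $x$, and every outcome of the first $j-1$ batches,
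\begin{equation}\label{eq:map}
\Pr[h_j(x)\ne f^*(x)\mid\text{that outcome}]\le\ln|\F|/B .
\end{equation}

On key $i$, set $g(x)=h_i(x)$ if $h_j(x)=f^*(x)$ for all $j$ with $i<j<r$. Set $g(x)=f^*(x)$ otherwise. Then $g(x)\ne f^*(x)$ only if $i$ is the last index with $h_i(x)\ne f^*(x)$. At most one key has this property, which proves part 1.

In the run against $h_i$, every query $x$ is determined by the adversary's coins and the first $i$ batches. If $g(x)\ne h_i(x)$, then $h_j(x)\ne f^*(x)$ for some $j>i$. By \eqref{eq:map}, this has probability at most $r\ln|\F|/B$. Observation~\ref{obs} gives part 2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $B=\lfloor(N/3)^{1/(v(r-1))}\rfloor-1$. The claim is trivial unless $B\ge1$. Apply Theorem~\ref{thm:univ} to the uniform prior on the $N$ models, and serve all other models without errors.

By Sauer's lemma, the batches have at most $(B+1)^{v(r-1)}\le N/3$ possible outcomes. For fixed coins and key, the output of the run against $h_i$ is determined by the outcome, and each output succeeds for at most one model. So that run succeeds with probability at most $1/3$. Hence $2/3\le1/3+qr\ln N/B$.
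\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
The inputs are sequences over $[N]$ of length at most $r-2$, including the empty sequence. For $a\in[N]^{r-1}$, the model $f_a$ maps each prefix $(a_1,\dots,a_j)$ to $a_{j+1}$, and maps all other inputs to $0$.

Following the answers from the empty sequence recovers $a$ whenever the server is correct on these $r-1$ prefixes. This has probability at least $1-(r-1)/r=1/r$.

Now fix the coins of a batch learner. Consider the run in which batch $j$ is answered truthfully on inputs of length less than $j$, and by $0$ on longer inputs. In this run, batch $j$ depends only on $a_1,\dots,a_{j-1}$. So it contains a prefix of $a$ of length at least $j$ with probability at most $B/N$. If no batch does, the run coincides with the true one. Its output after $r-2$ batches is independent of $a_{r-1}$, and so it is correct with probability at most $1/N$.
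\end{proof}

\end{document}
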